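\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb R}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\T}{\mathcal T_\gamma}
\newcommand{\M}{\mathsf M}
\newcommand{\Col}{\mathcal C}
\newcommand{\test}{\mathsf T}
\newcommand{\bigO}{\mathcal O}

\title{On the Price of Skipping Acceleration\\ in the Proximal Gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
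The provisionally accelerated proximal gradient of Bareilles and Iutzeler skips the inertial step when it threatens the structure of the iterates. Under a H\"olderian error bound of exponent $p$, its known rate is $\bigO(1/n)$, and $\bigO(1/n^2)$ if the minimizer is unique and qualified. We show that, whichever steps are skipped and without uniqueness or qualification, the rate is $\bigO(1/n^2)$ for $p\le4$ and $\bigO(n^{-p/(p-2)})$ for $p>4$, and that the iterates converge for $p<4$. These thresholds are sharp on $\ell_1$-regularized problems. Then, we remove the error bound. Changing one safeguard gives the rate $\bigO(1/n^2)$ and convergent iterates on every convex problem that has a solution. For flat structures such as sparsity patterns, a second variant also identifies the structure of its limit in finite time, with no qualifying condition.

\medskip\noindent\textbf{Keywords:} Proximal Gradient $\cdot$ Inertia $\cdot$ Identification $\cdot$ Error Bounds
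\end{abstract}

\section{Introduction}

Many estimation tasks in signal processing and learning come down to solving
\begin{equation}\label{eq:pb}
\min_{x\in\RR^d} F(x):=f(x)+g(x),
\end{equation}
with $f$ convex and smooth, and $g$ convex and nonsmooth. The role of $g$ is to place the minimizers on particular sets, such as coordinate subspaces for the $\ell_1$ norm. Finding these sets often matters as much as decreasing $F$.

The proximal gradient algorithm solves \eqref{eq:pb} at rate $\bigO(1/n)$, and an inertial step brings this to $\bigO(1/n^2)$ \cite{Nes83,BT}. Convergence of the accelerated iterates was proved in \cite{CD} for a more damped inertial sequence, and recently in \cite{JR,BFN} for the original one. If the limit satisfies a qualifying condition, the iterates acquire its structure after finitely many steps \cite{HL,LFP}. Without qualification, the general results only place them in an enlarged set \cite{FMP,DILY}. The exact structure can still be recovered by thresholding, provided an error bound or a Kurdyka--{\L}ojasiewicz inequality controls the distance to the limit \cite{FFK,XTY}.

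Inertia may also throw the iterates off a structure that they have just reached. Bareilles and Iutzeler \cite{BI} therefore proposed two tests, $\test^1$ and $\test^2$, that decide at each iteration whether to skip the inertial step. Unlike a restart \cite{OC}, a skip does not reset the inertial sequence. Their main theorem assumes a H\"olderian error bound of exponent $p$. It gives the rate $\bigO(1/n)$ in general. If the minimizer is unique and qualified, it gives convergence, finite identification and the rate $\bigO(1/n^2)$, because only finitely many steps are then skipped. Two related analyses allow infinitely many skips. When every other step is skipped, Iutzeler and Malick \cite{IM} recover the rates that the plain method has under error bounds \cite{BNPS}. The comparison method of Liu, Wang and Liu \cite{LWL} only uses an upper bound on the inertial coefficients, but it is confined to the case $p=2$ and to stepsizes $\gamma<1/L$.

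Our first contribution is the exact worst-case rate of the algorithm of \cite{BI} for all $p>12/5$. The accelerated rate survives arbitrary skips if and only if $p\le4$, and convergence of the iterates does so if and only if $p<4$. Our second contribution is a pair of variants that need no error bound. For flat structures, the second one has all three conclusions of the theorem of \cite{BI} without error bound, uniqueness or qualification. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Additional assumptions & Rate & Convergence & Identification\\
\midrule
\cite{BI} & error bound & $1/n$ & -- & --\\
\cite{BI} & error bound, uniqueness, qualification & $1/n^2$ & yes & yes\\
\midrule
Th.~\ref{th:main} & error bound, $p<4$ & $o(1/n^2)$ & yes & if qualified\\
Th.~\ref{th:main} & error bound, $p\ge4$ & $n^{-p/(p-2)}$, sharp & can fail & can fail\\
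\midrule
Th.~\ref{th:guard} & none & $1/n^2$ & yes & if qualified\\
Th.~\ref{th:restr} & candidate sets are convex & $1/n^2$ & yes & yes\\
\bottomrule
\end{tabular}
\caption{The first four rows concern the same algorithm, the last two our variants.}\label{tab}
\end{table}

Section~\ref{sec:setting} sets up the algorithm and the assumptions. Section~\ref{sec:rates} proves the upper bounds, and Section~\ref{sec:examples} builds problems on which the tests of \cite{BI} attain them. Section~\ref{sec:variants} presents the two variants.

\section{Provisional Acceleration, Identification, and Error Bounds}\label{sec:setting}

\subsection{Provisional Acceleration}

\begin{assumption}[On the problem]\label{as:pb}
The function $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semi-continuous, and $X^\star:=\argmin F$ is nonempty.
\end{assumption}

We write $F^\star=\min F$. Throughout, $\gamma\in(0,1/L]$ and $\T(x)=\prox_{\gamma g}(x-\gamma\nabla f(x))$.

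\begin{assumption}[On the inertial sequence]\label{as:t}
We have $\alpha_k=(t_{k-1}-1)/t_k$, where $(t_k)$ is nondecreasing, $t_0=1$, $t_{k+1}^2-t_{k+1}\le t_k^2$, and $t_k\ge Ck$ for some $C>0$.
\end{assumption}

Monotonicity is not among the requirements of \cite{BI}, but all the sequences mentioned there have it. Assumption~\ref{as:t} gives $t_{k+1}\le t_k+\frac12+\frac1{8t_k}$, and therefore
\begin{equation}\label{eq:t}
t_{k+1}\le t_k+1,\qquad t_k\le \tfrac k2+\bigO(\log k),\qquad \max\{0,1-2/t_k\}\le\alpha_k\le1-1/t_k .
\end{equation}

The algorithm starts with $y_0=x_0$ and $x_1=\T(y_0)$. For $k\ge1$, it chooses $\theta_k\in\{0,1\}$ and sets
\begin{equation}\tag{Prov.\ Alg.}\label{alg}
\left|\begin{array}{l}
y_k=x_k+\theta_k\alpha_k(x_k-x_{k-1})\\
x_{k+1}=\T(y_k).
\end{array}\right.
\end{equation}
Iteration $k$ is a \emph{skip} if $\theta_k=0$. We denote the extrapolated point by $\hat y_k=x_k+\alpha_k(x_k-x_{k-1})$.

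\subsection{Identification and the two tests}

The structures of interest form a finite collection $\Col$ of closed sets, typically manifolds. The tests of \cite{BI} \emph{request} a skip at iteration $k$ if, for some $\M\in\Col$,
\[
\test^1:\quad x_{k-1}\notin\M\ \text{ and }\ x_k\in\M;
\qquad\qquad
\test^2:\quad \T(x_k)\in\M\ \text{ and }\ \T(\hat y_k)\notin\M .
\]
Given a parameter $\zeta>0$, the request is granted if
\begin{equation}\tag{Z}\label{eq:Z}
\|x_k-y_{k-1}\|^2\le\zeta\quad\text{and}\quad F(x_k)\le F(x_0).
\end{equation}

A sequence with limit $x^\star$ \emph{identifies} if its terms eventually belong to exactly the same sets of $\Col$ as $x^\star$. A minimizer $x^\star$ is \emph{qualified} if, for each $\M\in\Col$ containing it, $\prox_{\gamma g}$ maps a neighborhood of $x^\star-\gamma\nabla f(x^\star)$ into $\M$. The following observation is from \cite{BI}.

\begin{lemma}[Identification]\label{lem:id}
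If the iterates of \eqref{alg} converge to a qualified minimizer $x^\star$, they identify, and $\test^1$ and $\test^2$ make finitely many requests.
\end{lemma}

\begin{proof}
The points $x_k$, $\T(x_k)$ and $\T(\hat y_k)$ tend to $x^\star$, and they are images by $\prox_{\gamma g}$ of points tending to $x^\star-\gamma\nabla f(x^\star)$. By qualification, they eventually lie in each $\M$ that contains $x^\star$. By closedness, they eventually avoid the others.
\end{proof}

\subsection{Error bound}

The next assumption is required on the whole space in \cite{BI}. We only need it on one sublevel set. The algorithms never use $\beta$ or $p$.

\begin{assumption}[Error bound]\label{as:eb}
There are $\beta>0$ and $p\ge1$ such that $F(x)-F^\star\ge\beta\dist(x,X^\star)^p$ whenever $F(x)\le F(x_1)$.
\end{assumption}

\section{Convergence without Qualification}\label{sec:rates}

\subsection{Descent inequalities}

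We start from a descent lemma that keeps a subgradient term, which does not vanish at $\gamma=1/L$. Refinements of this kind appear in \cite{TV,CZ}. A proof is given in Appendix~\ref{app:descent}.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:pb} hold, $y\in\RR^d$ and $y^+=\T(y)$. There is $s\in\partial F(y^+)$ with $\|s\|\le\|y-y^+\|/\gamma$ such that, for all $x$,
\[
F(y^+)+\frac\gamma2\|s\|^2+\frac1{2\gamma}\|y^+-x\|^2\le F(x)+\frac1{2\gamma}\|y-x\|^2 .
\]
\end{lemma}

For $k\ge1$, let $s_k\in\partial F(x_k)$ be the subgradient associated with $y=y_{k-1}$. For $x^\star\in X^\star$, set
\begin{gather*}
v_k=F(x_k)-F^\star,\qquad K_k=\frac1{2\gamma}\|x_k-x_{k-1}\|^2,\qquad E_k=v_k+K_k,\\
z_k=x_{k-1}+t_{k-1}(x_k-x_{k-1}),\qquad V_k(x^\star)=2\gamma t_{k-1}^2v_k+\|z_k-x^\star\|^2 .
\end{gather*}
Both energies are classical \cite{BT,CD}. A skip may increase $V_k$, but it never increases $E_k$.

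\begin{lemma}\label{lem:energy}
Let Assumptions~\ref{as:pb} and~\ref{as:t} hold. For all $k\ge1$ and $x^\star\in X^\star$:
\begin{itemize}
\item[(i)] $E_{k+1}+\frac\gamma2\|s_{k+1}\|^2\le v_k+\theta_k\alpha_k^2K_k$. Hence $(E_k)$ is nonincreasing and $v_k\le v_1$.
\item[(ii)] $V_1(x^\star)\le\|x_0-x^\star\|^2$, and
\[
V_{k+1}(x^\star)\le\begin{cases}V_k(x^\star)&\text{if }\theta_k=1,\\ 2\gamma t_{k-1}^2v_k+\|x_k-x^\star\|^2&\text{if }\theta_k=0.\end{cases}
\]
\item[(iii)] $x_1=z_1$, and $x_{k+1}=(1-1/t_k)x_k+z_{k+1}/t_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequality in (i) is Lemma~\ref{lem:descent} with $y=y_k$ and $x=x_k$. Since $\alpha_1=0$, it gives $E_2\le v_1$. Item (iii) restates the definition of $z_k$.

The bound on $V_1$ is Lemma~\ref{lem:descent} with $y=x_0$ and $x=x^\star$. For $k\ge1$, we have $y_k=(1-1/t_k)x_k+\tilde z_k/t_k$, where $\tilde z_k=z_k$ if $\theta_k=1$ and $\tilde z_k=x_k$ otherwise. Apply Lemma~\ref{lem:descent} with $y=y_k$ and $x=(1-1/t_k)x_k+x^\star/t_k$. By convexity $F(x)-F^\star\le(1-1/t_k)v_k$, so
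\[
2\gamma t_k^2v_{k+1}+\|z_{k+1}-x^\star\|^2\le2\gamma(t_k^2-t_k)v_k+\|\tilde z_k-x^\star\|^2 .
\]
As $t_k^2-t_k\le t_{k-1}^2$, this proves (ii).
\end{proof}

\subsection{Rates for an arbitrary test}

Let $\bar r=2+2\liminf_k k/t_k$. By \eqref{eq:t}, $\bar r\ge6$. For $t_k=(k+a)/a$ with $a\ge2$, we have $\bar r=2a+2$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:pb}, \ref{as:t} and~\ref{as:eb} hold, and let $(\theta_k)$ be arbitrary. For every $r\in(1,\bar r)$ such that $r(p-2)\le p$, the iterates of \eqref{alg} satisfy
\[
F(x_n)-F^\star+\frac1{2\gamma}\|x_n-x_{n-1}\|^2=\bigO(n^{-r}).
\]
In particular:
\begin{itemize}
\item[(i)] if $p>12/5$, then $F(x_n)-F^\star=\bigO(n^{-p/(p-2)})$;
\item[(ii)] if $p\le4$, then $F(x_n)-F^\star=\bigO(1/n^2)$;
\item[(iii)] if $p<4$, then $F(x_n)-F^\star=o(1/n^2)$, $\sum_n\|x_n-x_{n-1}\|<\infty$, and $(x_n)$ converges to a minimizer.
\end{itemize}
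\end{theorem}

\begin{proof}
We may assume $v_1>0$, since otherwise $E_k=0$ for $k\ge2$. As $v_k\le v_1$, the error bound applies at $x_k$. Convexity gives $v_k\le\|s_k\|\dist(x_k,X^\star)\le\|s_k\|(v_k/\beta)^{1/p}$, so
\begin{equation}\label{eq:loj}
\|s_k\|^2\ge\beta^{2/p}v_k^{2-2/p}\qquad\text{whenever }v_k>0 .
\end{equation}
The condition on $r$ means that $2-2/p\le1+1/r$. Since $(v_k)$ is bounded, there is $c>0$ such that $\frac\gamma2\|s_k\|^2\ge c\,v_k^{1+1/r}$ for all $k$.

Set $H_k=t_k^2v_k+(t_{k-1}-1)^2K_k$. For either value of $\theta_k$, Lemma~\ref{lem:energy}(i) gives
\begin{equation}\label{eq:H}
t_k^2\big(v_{k+1}+K_{k+1}+c\,v_{k+1}^{1+1/r}\big)\le H_k .
\end{equation}
Multiplying by $(1-1/t_k)^2$ and using the definition of $H_{k+1}$, we get
\[
H_{k+1}\le(1-1/t_k)^2H_k+\big(t_{k+1}^2-(t_k-1)^2\big)v_{k+1}-c\,(t_k-1)^2v_{k+1}^{1+1/r}.
\]
Here $t_{k+1}^2-(t_k-1)^2\le t_{k+1}+2t_k-1\le3t_k$, and $(t_k-1)^2\ge t_k^2/4$ once $t_k\ge2$. The sum of the last two terms is thus nonpositive if $v_{k+1}\ge(12/(ct_k))^r$, and at most $3(12/c)^rt_k^{1-r}$ otherwise.

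Fix $\kappa'$ and $\kappa$ with $r-2<\kappa'<\kappa<\bar r-2$. There are $A>0$ and $k_0>\kappa$ such that, for $k\ge k_0$,
\[
H_{k+1}\le\Big(1-\frac\kappa k\Big)H_k+Ak^{1-r}
\qquad\text{and}\qquad
1-\frac{\kappa'}k\le\Big(1+\frac1k\Big)^{2-r}.
\]
We conclude as in Chung's lemma \cite{Chung}. Take $B\ge\max\{A/(\kappa-\kappa'),\,k_0^{r-2}H_{k_0}\}$. If $H_k\le Bk^{2-r}$, then
\[
H_{k+1}\le Bk^{2-r}(1-\kappa'/k)\le B(k+1)^{2-r}.
\]
Hence $H_k=\bigO(k^{2-r})$, and \eqref{eq:H} gives $E_{k+1}\le H_k/t_k^2=\bigO(k^{-r})$.

For (i), take $r=p/(p-2)$, which is less than $6$. For (ii), take $r=2$. For (iii), some $r>2$ is allowed, and then $\|x_n-x_{n-1}\|=\bigO(n^{-r/2})$ is summable. The limit is a minimizer by lower semi-continuity.
\end{proof}

\begin{remark}[The quadratic case]
A weighted energy close to $H_k$ is used in \cite{LWL}. For $p=2$, $\gamma<1/L$ and the usual inertial sequences, that paper reaches the exponent $\bar r$ itself, so we claim no progress there. What matters for us is the range $p>2$, where the subgradient term no longer dominates $v_k$.
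\end{remark}

When $p>4$, the rate depends on which iterations are skipped. The next bound quantifies this.

\begin{proposition}\label{prop:count}
Let Assumptions~\ref{as:pb}, \ref{as:t} and~\ref{as:eb} hold with $p>2$. For any $(\theta_k)$ and all $n\ge0$,
\[
F(x_{n+1})-F^\star\le\frac1{2\gamma t_n^2}\Big(\dist(x_0,X^\star)^{2-4/p}+(2\gamma\beta)^{-2/p}\sum_{k=1}^n(1-\theta_k)\,t_{k-1}^{-4/p}\Big)^{p/(p-2)} .
\]
In particular, the rate is $\bigO(1/n^2)$ whenever $\sum_k(1-\theta_k)k^{-4/p}<\infty$.
\end{proposition}

\begin{proof}
Let $W_k=\min_{x^\star\in X^\star}V_k(x^\star)$. By Lemma~\ref{lem:energy}(ii), $W_1\le\dist(x_0,X^\star)^2$, and $W_{k+1}\le W_k$ if $\theta_k=1$. If $\theta_k=0$, then
\[
W_{k+1}\le W_k+\dist(x_k,X^\star)^2\le W_k+c_kW_k^{2/p},\qquad c_k=(2\gamma\beta t_{k-1}^2)^{-2/p}.
\]
Concavity of $W\mapsto W^{1-2/p}$ gives $W_{k+1}^{1-2/p}\le W_k^{1-2/p}+c_k$. It remains to sum these inequalities and to use $2\gamma t_n^2v_{n+1}\le W_{n+1}$.
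\end{proof}

\subsection{Consequences for the two tests}

The rates above apply to $\test^1$ and $\test^2$. We also obtain the second half of the theorem of \cite{BI}, with uniqueness dropped when $p<4$ and qualification required only at the limit.

\begin{corollary}
Let Assumptions~\ref{as:pb}, \ref{as:t} and~\ref{as:eb} hold, and run \eqref{alg} with $\test^1$ or $\test^2$. If $p<4$, or if the minimizer is unique, then $(x_n)$ converges to some $x^\star\in X^\star$. If moreover $x^\star$ is qualified, then the iterates identify and $F(x_n)-F^\star=\bigO(1/n^2)$.
\end{corollary}

\begin{proof}
Convergence follows from Theorem~\ref{th:main} and, for a unique minimizer, from the error bound. Lemma~\ref{lem:id} gives identification and finitely many skips. The rate comes from Theorem~\ref{th:main} if $p\le4$, and from Proposition~\ref{prop:count} otherwise.
\end{proof}

\section{Worst-case Examples}\label{sec:examples}

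A test that always skips is of course no faster than the proximal gradient. We show that $\test^1$ and $\test^2$ themselves can behave in this way, with an $\ell_1$ regularizer and its natural manifolds. The idea is to add coordinates whose subgradient condition is degenerate, so that an arbitrarily small perturbation of $f$ switches them on or off.

\subsection{A family of degenerate problems}

Fix $p>2$, $\ell\ge0$ and $\gamma\in(0,1/2]$. For $u\in\RR$, let $e(u)=\max\{|u|-\ell,0\}$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\min\{1,e^{p-2}\}$. Where $e\le1$, we have $\varphi=e^p/(p(p-1))$ and $|\varphi'|=e^{p-1}/(p-1)$. For $m\in\{1,2\}$ and $x=(u,w)\in\RR\times\RR^m$, set
\begin{equation}\label{eq:family}
f(x)=\varphi(u)+\sum_{i=1}^m\Big(\frac{w_i^2}2-w_i-\varepsilon_i(u)\sin w_i\Big),\qquad g(x)=\|w\|_1 .
\end{equation}
The collection $\Col$ consists of the hyperplanes $\M_i=\{w_i=0\}$.

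We call $\varepsilon:\RR\to\RR$ \emph{admissible} if it is $C^2$ and $\max\{|\varepsilon|,|\varepsilon'|,|\varepsilon''|\}\le\varphi''/8$. Such functions are easy to build. Take disjoint compact intervals $I_j$ forming a locally finite family in $\{e>0\}$, and smooth functions $b_j$ supported in $I_j$. Then $\sum_jc_jb_j$ is admissible as soon as each $|c_j|$ is below a positive bound depending only on $b_j$. It is $C^2$ at $\pm\ell$ because the sum and its first two derivatives tend to $0$ there.

\begin{lemma}\label{lem:family}
If the $\varepsilon_i$ are admissible, then \eqref{eq:family} satisfies Assumption~\ref{as:pb} with $L=2$, $F^\star=0$ and $X^\star=[-\ell,\ell]\times\{0\}$. Moreover $F(x)\ge\varphi(u)/2+\|w\|^2/4$, and Assumption~\ref{as:eb} holds with exponent $p$.
\end{lemma}

\begin{proof}
Let $f_0=\varphi(u)+\|w\|^2/2$ and $\tilde f=f+\sum_iw_i$. In a direction $(a,b)\in\RR\times\RR^m$, the second derivative of $\varepsilon_i(u)\sin w_i$ is bounded in absolute value by $\varphi''(u)(a^2+b_i^2)/4$. Since $m\le2$ and $\varphi''\le1$,
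\[
\tfrac12\nabla^2f_0\preceq\nabla^2\tilde f=\nabla^2f\preceq\tfrac32\nabla^2f_0\preceq2I .
\]
The convex function $\tilde f-f_0/2$ vanishes at the origin together with its gradient. Hence $F\ge\tilde f\ge f_0/2$, while $F=0$ on $[-\ell,\ell]\times\{0\}$. The sublevel sets of $F$ are therefore compact, and on each of them $f_0$ is at least a positive multiple of $\dist(\cdot,X^\star)^p$.
\end{proof}

Adding to $g$ the indicator of $[-\ell-1,\ell+1]\times[-1,1]^m$ makes the error bound global and changes none of the runs below. The examples thus also fall under the assumptions of \cite{BI}.

We record two computations. First, let $\rho_i=(1-\gamma)w_i+\gamma\varepsilon_i(u)\cos w_i$. If all $\rho_i\ge-2\gamma$, soft-thresholding gives
\begin{equation}\label{eq:Tfamily}
\T(u,w)=\Big(u-\gamma\varphi'(u)+\gamma\sum_i\varepsilon_i'(u)\sin w_i,\ \ \big(\max\{\rho_i,0\}\big)_i\Big),
\end{equation}
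and each $w_i$-component depends on $\rho_i$ alone. Second, consider gradient steps $u_{k+1}=u_k-\gamma\varphi'(u_k)$ from a point where $0<e\le1$. The distances $e_k=e(u_k)$ satisfy $e_{k+1}=e_k\big(1-\gamma e_k^{p-2}/(p-1)\big)$. With $\lambda=\gamma(p-2)/(p-1)$, the differences $e_{k+1}^{2-p}-e_k^{2-p}$ are at least $\lambda$ and tend to $\lambda$, so
\begin{equation}\label{eq:asym}
e_{k+1}^{2-p}\ge e_k^{2-p}+\lambda\qquad\text{and}\qquad e_k\sim(\lambda k)^{-1/(p-2)} .
\end{equation}

\subsection{Both tests can suppress acceleration entirely}

\begin{theorem}\label{th:slow}
Let $p>2$, $\gamma\in(0,1/2]$, $\zeta>0$, and let Assumption~\ref{as:t} hold. There are a problem \eqref{eq:family} in $\RR^3$ with a unique minimizer, and a point $x_0$, such that \eqref{alg} with either $\test^1$ or $\test^2$ produces the iterates of the plain proximal gradient. These iterates do not identify, and $F(x_n)-F^\star\ge c\,n^{-p/(p-2)}$ for some $c>0$ and all $n\ge1$.
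\end{theorem}

\begin{proof}
Take $\ell=0$ and $m=2$. Let $u_{k+1}=u_k-\gamma\varphi'(u_k)$ and $\hat u_k=u_k+\alpha_k(u_k-u_{k-1})$. We choose $u_0\in(0,1)$ so small that $\varphi'(u_{k+1})\ge\frac34\varphi'(u_k)$ for all $k$. Then $u_{k-1}-u_k<u_k-u_{k+2}$, and thus
\begin{equation}\label{eq:between}
u_{k+2}<\hat u_k<u_k\qquad\text{whenever }\alpha_k>0 .
\end{equation}
Both sequences tend to $0$. We can therefore choose disjoint compact intervals $I_j\subset(0,1)$, with $u_j$ in the interior of $I_j$, such that $\hat u_k\in I_j$ only if $\hat u_k=u_j$. Let $b_j\ge0$ be smooth, supported in $I_j$ and equal to $1$ near $u_j$.

Let $i(k)\in\{1,2\}$ have the parity of $k$. Given $a_0=0$ and numbers $a_k\in(0,\gamma]$ for $k\ge1$, define
\[
\varepsilon_{i(j+1)}=\frac{a_{j+1}}\gamma\,b_j,\qquad\varepsilon_{i(j)}=-\frac{2a_j}\gamma\,b_j\qquad\text{on }I_j,
\]
and $\varepsilon_1=\varepsilon_2=0$ outside these intervals. Each $a_k$ appears on two intervals only, so the $a_k$ can be chosen small enough for $\varepsilon_1$ and $\varepsilon_2$ to be admissible.

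Let $x_k$ be the point with $u=u_k$, $w_{i(k)}=a_k$ and $w_{i(k+1)}=0$. At $x_k$, we have $\varepsilon_1'(u_k)=\varepsilon_2'(u_k)=0$ and
\[
\rho_{i(k+1)}=a_{k+1},\qquad\rho_{i(k)}=a_k(1-\gamma-2\cos a_k)\in[-2\gamma,0].
\]
By \eqref{eq:Tfamily}, $\T(x_k)=x_{k+1}$. Along this sequence, $F(x_k)$ and $\|x_k-x_{k-1}\|$ are nonincreasing, by Lemma~\ref{lem:descent} and nonexpansiveness of $\T$. Hence \eqref{eq:Z} always holds if $u_0$ and $a_1$ are small enough.

It remains to check that both tests request a skip whenever $\alpha_k>0$, which implies $k\ge2$. For $\test^1$, we have $x_{k-1}\notin\M_{i(k-1)}$ and $x_k\in\M_{i(k-1)}$. For $\test^2$, we have $\T(x_k)\in\M_{i(k)}$. The point $\hat y_k$ has $u=\hat u_k$ and $w_{i(k)}=(1+\alpha_k)a_k\in(0,1]$. By \eqref{eq:between}, the only interval that can contain $\hat u_k$ is $I_{k+1}$, on which $\varepsilon_{i(k)}\ge0$. So $\rho_{i(k)}>0$ at $\hat y_k$, and $\T(\hat y_k)\notin\M_{i(k)}$.

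Finally, $x_n\notin\M_{i(n)}$ for $n\ge1$ although the minimizer lies in both hyperplanes. The lower bound follows from $F(x_n)\ge\varphi(u_n)/2$ and \eqref{eq:asym}.
\end{proof}

Thus Theorem~\ref{th:main}(i) is sharp for both tests. For each $p>4$, qualification cannot simply be deleted from the $\bigO(1/n^2)$ guarantee of \cite{BI}.

\subsection{The iterates can diverge}

\begin{theorem}\label{th:div}
Let $p\ge4$, $\gamma\in(0,1/2]$, $\zeta>0$, and let Assumption~\ref{as:t} hold. There are a problem \eqref{eq:family} in $\RR^2$ and a point $x_0$ such that the iterates of \eqref{alg} with $\test^2$ do not converge.
\end{theorem}

The proof is in Appendix~\ref{app:div}. After a long run of skips ending at time $s$, the suboptimality is of order $s^{-p/(p-2)}$. Inertia turns it into a speed of order $s^{-p/(2(p-2))}$, which lasts for about $s$ steps. When $p\ge4$, this suffices to cross the solution set, and the process starts again on the other side.

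\section{Identification-promoting Variants without Error Bound}\label{sec:variants}

By Section~\ref{sec:examples}, a guarantee for all convex problems requires a change in the algorithm. We give two such changes.

\subsection{Variant 1: A shrinking safeguard}

Fix positive numbers $\zeta_j$ with $Z:=\sum_{j\ge1}\zeta_j<\infty$. We keep the tests and replace \eqref{eq:Z} by the following rule. If $j-1$ skips have been made before iteration $k$, a request is granted when
\begin{equation}\tag{G}\label{eq:G}
t_{k-1}^2\,\|x_k-y_{k-1}\|\le\zeta_j .
\end{equation}
This needs no additional evaluation of $f$, $\nabla f$ or the proximity operator. It is in the spirit of the summable error conditions for inexact accelerated methods \cite{SLB,Salzo}.

\begin{theorem}\label{th:guard}
Let Assumptions~\ref{as:pb} and~\ref{as:t} hold, and run \eqref{alg} with any test and the safeguard \eqref{eq:G}. Then
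\[
F(x_{n+1})-F^\star\le\frac{(\dist(x_0,X^\star)+Z)^2}{2\gamma t_n^2}\qquad\text{for all }n\ge0,
\]
and $(x_n)$ converges to a minimizer. If this minimizer is qualified, the iterates identify.

Furthermore, if Assumption~\ref{as:eb} holds with $p\le2$ and $\zeta_j=\zeta/j^2$, then only finitely many requests are refused.
\end{theorem}

\begin{proof}
Let $k_1<k_2<\cdots$ be the skips, and put $k_0=0$ and $\zeta_0=0$. Fix $x^\star\in X^\star$ and let $R_j=\|x_{k_j}-x^\star\|$. At $k=k_j$ with $j\ge1$, convexity and Lemma~\ref{lem:descent} give $v_k\le\|s_k\|R_j\le\|x_k-y_{k-1}\|R_j/\gamma$. By \eqref{eq:G} and Lemma~\ref{lem:energy}(ii),
\[
V_{k_j+1}(x^\star)\le2\zeta_jR_j+R_j^2\le(R_j+\zeta_j)^2 .
\]
This also holds for $j=0$. Until the next skip, $V_n(x^\star)$ does not increase. By Lemma~\ref{lem:energy}(iii), $x_n$ is a convex combination of $x_{k_j},z_{k_j+1},\dots,z_n$. Hence $\|x_n-x^\star\|\le R_j+\zeta_j$ up to and including $n=k_{j+1}$. By induction,
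\begin{equation}\label{eq:fejer}
\max\big\{\|x_n-x^\star\|,\ V_n(x^\star)^{1/2}\big\}\le R_j+\sum_{i\ge j}\zeta_i\qquad\text{for all }n>k_j .
\end{equation}
The case $j=0$ gives the rate. It also shows that $(x_n)$ is bounded, and its cluster points are minimizers.

If there are infinitely many skips, take for $x^\star$ a cluster point of $(x_{k_j})$. The right-hand side of \eqref{eq:fejer} tends to $0$ along a subsequence of $j$, so $x_n\to x^\star$.

If there are finitely many skips, we follow the argument of \cite{JR,BFN}. Let $x'$ and $x''$ be cluster points of $(x_n)$. The sequences $V_n(x')$ and $V_n(x'')$ are eventually nonincreasing, so they converge. Taking their difference shows that $\langle z_n,x'-x''\rangle$ converges. By Lemma~\ref{lem:energy}(iii) and $\sum1/t_k=\infty$, the averages $\langle x_n,x'-x''\rangle$ converge as well. Evaluating their limit along the two subsequences gives $x'=x''$. In both cases, identification follows from Lemma~\ref{lem:id}.

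Suppose now that $p\le2$. By \eqref{eq:loj} and $v_k\le v_1$, there is $c>0$ with $\frac\gamma2\|s_k\|^2\ge cv_k$ for all $k$. If $k\ge2$ is a skip, Lemma~\ref{lem:energy}(i) at $k$ and $k-1$ gives $E_{k+1}\le v_k\le E_{k-1}/(1+c)$. Using every other skip, we find $E_{k-1}=\bigO(q^j)$, where $q=(1+c)^{-1/2}$ and $j-1$ is the number of skips before $k$. Theorem~\ref{th:main} also gives $E_{k-1}=\bigO(k^{-5})$, so $E_{k-1}=\bigO(k^{-9/2}q^{j/10})$. Since
\[
\|x_k-y_{k-1}\|\le\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|\le2\sqrt{2\gamma E_{k-1}},
\]
we obtain $j^2t_{k-1}^2\|x_k-y_{k-1}\|=\bigO(k^{-1/4})$. Thus \eqref{eq:G} holds for all large $k$.
\end{proof}

\subsection{Variant 2: Provisional restriction}

At an unqualified minimizer, proximal gradient steps may never reach the right sets, as in Theorem~\ref{th:slow}. We now impose the nearby sets as constraints, and withdraw them when they prove harmful. In this subsection, the sets of $\Col$ are closed and \emph{convex}. This covers sparsity, group sparsity and faces of polyhedra.

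For $S\subset\Col$, let $\M_S$ be the intersection of the sets of $S$, with $\M_\emptyset=\RR^d$. If $\M_S$ meets $\dom g$, let $\mathcal A_S(x,N)$ be the $N$-th iterate of the accelerated proximal gradient for minimizing $F$ over $\M_S$. It starts from $x$, makes no skip, and uses Nesterov's sequence $t_k=(1+\sqrt{1+4t_{k-1}^2})/2\ge(k+2)/2$. It needs the proximity operator of $g$ restricted to $\M_S$. For the $\ell_1$ norm, this is soft-thresholding with some coordinates fixed to zero. By Lemma~\ref{lem:energy}, every $x^\star\in X^\star\cap\M_S$ satisfies
\begin{equation}\label{eq:inner}
F(\mathcal A_S(x,N))-F^\star\le\frac{2\|x-x^\star\|^2}{\gamma N^2},\qquad\|\mathcal A_S(x,N)-x^\star\|\le\|x-x^\star\| .
\end{equation}

Fix any $\delta_0,\eta,D>0$ and set $\xi_0=\bar\xi_0=x_0$. Stage $j\ge0$ reads
\begin{equation}\tag{Prov.\ Restr.}\label{alg2}
\left|\begin{array}{l}
\bar\xi_{j+1}=\mathcal A_\emptyset(\bar\xi_j,2^j)\\[2pt]
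S_j=\{\M\in\Col:\dist(\xi_j,\M)\le\delta_j\}\\[2pt]
\xi_j^+=\mathcal A_{S_j}(\xi_j,2^j)\\[2pt]
(\xi_{j+1},\delta_{j+1})=\begin{cases}(\xi_j^+,\ \delta_j)&\text{if the stage is accepted,}\\(\bar\xi_{j+1},\ \delta_j/2)&\text{otherwise.}\end{cases}
\end{array}\right.
\end{equation}
The stage is \emph{accepted} if $\xi_j^+$ is defined and
\[
F(\xi_j^+)\le F(\bar\xi_{j+1})+\eta4^{-j},\qquad\|\xi_j^+-\bar\xi_{j+1}\|\le D .
\]
Like $\test^2$, this takes two proximal gradient steps per iteration. An accepted stage never leaves a set containing $\xi_j$.

Geometric restart schedules \cite{RdA} and adjustable tolerances for nearly active constraints \cite{Zou} are classical. In \cite{FFK,XTY}, the tolerance tends to $0$ more slowly than the error, which is where an error bound is needed. Here it decreases only after a failure, and it ends up constant.

\begin{theorem}\label{th:restr}
Let Assumption~\ref{as:pb} hold, let $\Col$ be a finite collection of closed convex sets, and let $R=\dist(x_0,X^\star)$. Then \eqref{alg2} has the following properties.
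\begin{itemize}
\item[(i)] For all $j\ge0$, $F(\xi_{j+1})-F^\star\le(2R^2/\gamma+\eta)4^{-j}$. Hence, after $n\ge2$ proximal gradient steps, the output of the last completed stage has suboptimality at most $64(2R^2/\gamma+\eta)/n^2$.
\item[(ii)] Only finitely many stages are rejected, and $(\xi_j)$ converges to a minimizer $x^\star$.
\item[(iii)] For all large $j$ and all $\M\in\Col$, $\xi_j\in\M$ if and only if $x^\star\in\M$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:inner}, the distance from $\bar\xi_j$ to each minimizer is nonincreasing, and $F(\bar\xi_{j+1})-F^\star\le2R^2/(\gamma4^j)$. The acceptance rule gives the first bound in (i). The second follows because $n<2^{j+3}$ when $j$ is the last completed stage. We also see that $(\bar\xi_j)$ has a cluster point $\bar x\in X^\star$, and therefore converges to it.

Let $\Delta>0$ be smaller than the distance from $\bar x$ to each set of $\Col$ that does not contain it. Suppose that infinitely many stages are rejected. Then $\delta_j\to0$, so we can choose an index $J$ just after a rejection such that $\sigma:=\|\xi_J-\bar x\|=\|\bar\xi_J-\bar x\|$ satisfies
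\[
\sigma+\delta_J<\Delta,\qquad2\sigma^2\le\gamma\eta,\qquad2\sigma\le D .
\]
Let $j\ge J$ and assume that $\|\xi_j-\bar x\|\le\sigma$, as is the case for $j=J$. Each $\M\in S_j$ is within distance $\sigma+\delta_J<\Delta$ of $\bar x$, and so contains it. Thus $\bar x\in X^\star\cap\M_{S_j}$, the point $\xi_j^+$ is defined, and \eqref{eq:inner} gives
\[
F(\xi_j^+)\le F^\star+\eta4^{-j},\qquad\|\xi_j^+-\bar x\|\le\sigma,\qquad\|\xi_j^+-\bar\xi_{j+1}\|\le2\sigma\le D .
\]
Stage $j$ is accepted and $\|\xi_{j+1}-\bar x\|\le\sigma$. By induction, all stages from $J$ on are accepted, a contradiction.

After the last rejection, $\delta_j$ equals a constant $\delta>0$ and $\xi_{j+1}\in\M_{S_j}$. Hence $S_j\subset S_{j+1}$, and $S_j$ is eventually equal to a fixed set $S$. The sequence $(\xi_j)$ stays within distance $D$ of $(\bar\xi_j)$, so it has a cluster point $x^\star$. By (i) and closedness, $x^\star\in X^\star\cap\M_S$. Then \eqref{eq:inner} shows that $\|\xi_j-x^\star\|$ is eventually nonincreasing, which proves (ii).

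If $\M\in S$, it contains $x^\star$ and $\xi_j$ for all large $j$. If $\M\notin S$, then $\dist(\xi_j,\M)>\delta$ for all large $j$, and so $\dist(x^\star,\M)\ge\delta$. This proves (iii).
\end{proof}

\section{Conclusion}

Under an error bound, the price of skipping inertial steps is governed by the exponent $p$. The rate $\bigO(1/n^2)$ is safe exactly up to $p=4$, and convergence of the iterates is safe exactly below it. A shrinking safeguard restores both on all convex problems, and provisional restriction adds identification at unqualified solutions.

Some questions remain. Theorem~\ref{th:restr} does not cover curved manifolds such as those of the nuclear norm, and it gives no bound on the identification time. Our divergent example concerns $\test^2$ only. We also do not claim that Theorem~\ref{th:main} is sharp for $p\le12/5$.

\appendix

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

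Let $h=\frac1{2\gamma}\|\cdot\|^2-f$. Both $h$ and $\frac1{2\gamma}\|\cdot\|^2-h$ are convex. By \cite[Th.~2.1.5]{Nes04}, $\nabla h$ is then $(1/\gamma)$-Lipschitz and
\begin{equation}\label{eq:coco}
h(y^+)\ge h(y)+\langle\nabla h(y),y^+-y\rangle+\frac\gamma2\|\nabla h(y^+)-\nabla h(y)\|^2 .
\end{equation}
The optimality condition of the proximal step gives $q:=(y-y^+)/\gamma-\nabla f(y)\in\partial g(y^+)$. Set $s=q+\nabla f(y^+)\in\partial F(y^+)$. Then $s=\nabla h(y)-\nabla h(y^+)$, so $\|s\|\le\|y-y^+\|/\gamma$, and \eqref{eq:coco} reads
\[
f(y^+)\le f(y)+\langle\nabla f(y),y^+-y\rangle+\frac1{2\gamma}\|y^+-y\|^2-\frac\gamma2\|s\|^2 .
\]
Adding $f(y)\le f(x)+\langle\nabla f(y),y-x\rangle$ and $g(y^+)\le g(x)+\langle q,y^+-x\rangle$, we get
\[
F(y^+)+\frac\gamma2\|s\|^2\le F(x)+\frac1\gamma\langle y-y^+,y^+-x\rangle+\frac1{2\gamma}\|y-y^+\|^2 .
\]
The last two terms add up to $(\|y-x\|^2-\|y^+-x\|^2)/(2\gamma)$. \qed

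\section{Proof of Theorem~\ref{th:div}}\label{app:div}

We take $m=1$ in \eqref{eq:family}, and set
\[
c_0=\exp(-3/C),\qquad c_1=\frac{c_0\,2^{-p}\lambda^{-1/(p-2)}}{p-2},\qquad\ell=c_1/4 .
\]
We first build a non-convergent run of \eqref{alg} on the scalar function $\varphi$, and then choose $\varepsilon_1$ so that $\test^2$ reproduces it. The scalar run is
\[
u_{k+1}=\bar u_k-\gamma\varphi'(\bar u_k),\qquad
\bar u_k=\begin{cases}u_k&\text{if }k=0\text{ or }\theta_k=0,\\ \hat u_k:=u_k+\alpha_k(u_k-u_{k-1})&\text{otherwise.}\end{cases}
\]
It alternates slow phases, made of skips, and fast phases, with no skip. Note that a gradient step on $\varphi$ fixes the points of $[-\ell,\ell]$ and preserves each of the two open half-lines outside it. We write $e_k=e(u_k)$.

\paragraph{Slow phase.} By \eqref{eq:t}, $B:=\sup_k(t_{k+1}-2k/3)$ is finite. A slow phase starts at an index $k_0$ where
\begin{equation}\label{eq:star}
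0<e_k\le1\qquad\text{and}\qquad e_k^{2-p}>\gamma(B+2k/3)
\end{equation}
holds for $k=k_0$. The first one starts at $k_0=0$, from $u_0=\ell+e_0$, with $e_0$ so small that \eqref{eq:star} holds and $(\gamma\varphi'(u_0))^2\le\zeta$. By symmetry, we describe a phase with $u_{k_0}>\ell$. We take plain gradient steps for $k_0\le k<s$, where $s$ is large and will be chosen below.

Since $p\ge4$, we have $\lambda\ge2\gamma/3$, so \eqref{eq:star} persists by \eqref{eq:asym}. It implies $\gamma e_k^{p-2}<1/t_{k+1}$. For $k_0<k<s$, Bernoulli's inequality gives
\[
\frac{u_k-u_{k+1}}{u_{k-1}-u_k}=\Big(\frac{e_k}{e_{k-1}}\Big)^{p-1}\ge1-\gamma e_{k-1}^{p-2}>1-\frac1{t_k}\ge\alpha_k .
\]
Consequently,
\begin{equation}\label{eq:strict}
u_{k+1}<\hat u_k<u_k\qquad\text{for }k_0<k<s\text{ with }\alpha_k>0 .
\end{equation}

\paragraph{Fast phase.} From $k=s$ on, we take $\theta_k=1$ until the first index $k_1$ with $u_{k_1}<-\ell$. We claim that $k_1\le2s$ if $s$ is large enough.

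Let $\omega_k=u_{k-1}-u_k$ and $h=\gamma\varphi'(u_s)$. By \eqref{eq:asym}, as $s\to\infty$,
\[
e_s\sim(\lambda s)^{-1/(p-2)},\qquad h\sim\frac{e_s}{(p-2)s},\qquad\omega_s\sim h .
\]
During the phase, $\omega_{k+1}=\alpha_k\omega_k+\gamma\varphi'(\hat u_k)$. As long as $u_{k+1}\ge-\ell$, we have $\hat u_k\ge-\ell$. For large $s$, induction then gives
\[
\hat u_k\le u_s,\qquad0\le\gamma\varphi'(\hat u_k)\le h,\qquad0\le\omega_k\le(k-s+2)h .
\]
Suppose that $u_k\ge-\ell$ for all $k\in[s,2s]$, and let $q=\lfloor\sqrt s/2\rfloor$. For $s\le k<s+q$ and $s$ large,
\[
u_s-\hat u_k\le q(q+1)h\le e_s/2,\qquad\text{so that}\qquad\gamma\varphi'(\hat u_k)\ge2^{1-p}h .
\]
By \eqref{eq:t}, a product of at most $s$ coefficients $\alpha_k$ with $k\ge s$ is at least $(1-2/(Cs))^s\ge c_0$ for large $s$. Hence $\omega_k\ge c_02^{1-p}qh$ for $s+q\le k\le2s$, and
\[
2\ell+e_s\ge u_s-u_{2s}\ge(s-q)\,c_0\,2^{1-p}qh\sim c_1\,s^{(p-4)/(2(p-2))}.
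\]
Since $p\ge4$ and $2\ell=c_1/2$, this is impossible for large $s$. The claim follows.

\paragraph{Arrival on the other side.} By Lemma~\ref{lem:energy}(i) applied to the scalar run, for $s\le k\le k_1$,
\[
|u_k-u_{k-1}|\le\sigma_s:=\big(2\gamma\varphi(u_s)+\omega_s^2\big)^{1/2}=\bigO\big(s^{-p/(2(p-2))}\big).
\]
The three points $\hat u_{k_1-1}$, $u_{k_1}$ and $\hat u_{k_1}$ lie to the left of $-\ell$, within distance $2\sigma_s$ of it. We now fix $s$ so large that, in addition:
\begin{itemize}
\item[(a)] \eqref{eq:star} holds at $k_1$, which is possible since $e_{k_1}^{2-p}\ge\sigma_s^{2-p}$ grows at least like $s^{p/2}$ while $k_1\le2s$;
\item[(b)] $\alpha_{k_1}\ge1/2$;
\item[(c)] $4\sigma_s$ is less than $e_0$, and less than $e(u)$ for each of the finitely many points $u<-\ell$ of the form $u_k$ or $\hat u_k$ met in earlier phases.
\end{itemize}
As $\gamma\le1/2$ and $p\ge4$, we have $e_{k_1}\ge\frac56e(\hat u_{k_1-1})$. By (b), $e(\hat u_{k_1})\ge\frac32e_{k_1}$. Therefore
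\begin{equation}\label{eq:arrival}
e_{k_1}<e(\hat u_{k_1-1})<e(\hat u_{k_1}).
\end{equation}
A new slow phase starts at $k_1$ on the left side, and we repeat the construction forever. The sequence $(u_k)$ has both $\ell$ and $-\ell$ as cluster points.

\paragraph{Realization by $\test^2$.} Let
\[
Y=\{\bar u_k:k\ge0\},\qquad\Phi=\{\hat u_k:k\ge1,\ \theta_k=0,\ \alpha_k>0\}\subset\{e>0\}.
\]
By (c), successive visits to the same side occupy disjoint ranges of distances, and these distances tend to $0$. So $Y\cup\Phi$ has no accumulation point in $\{e>0\}$.

Within one visit, $\Phi$ and $Y$ are disjoint. Indeed, by \eqref{eq:arrival}, the extrapolated point at arrival is farther from the segment than all points of $Y$ in that visit. By \eqref{eq:strict}, the other points of $\Phi$ lie strictly between consecutive slow iterates. This separates them from the slow iterates, from the evaluation point at arrival, which is farther out, and from the subsequent fast points, which are no farther than $u_s$.

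We can thus choose an admissible $\varepsilon_1\ge0$ that is positive on $\Phi$ and vanishes on $Y$. By \eqref{eq:Tfamily},
\[
\T(u,0)=\big(u-\gamma\varphi'(u),\ \gamma\varepsilon_1(u)\big).
\]
Start from $x_0=(u_0,0)$, and assume that the iterates equal $(u_j,0)$ up to index $k$. If $k$ belongs to a fast phase, then $\T(\hat y_k)\in\M_1$ and $\test^2$ makes no request. If $k$ belongs to a slow phase and $\alpha_k>0$, then $\T(x_k)\in\M_1$ and $\T(\hat y_k)\notin\M_1$, so $\test^2$ requests a skip. The request is granted, because $F(x_k)\le F(x_1)\le F(x_0)$ and, by (c),
\[
\|x_k-y_{k-1}\|=\gamma|\varphi'(\bar u_{k-1})|\le\gamma\varphi'(u_0)\le\sqrt\zeta .
\]
If $\alpha_k=0$, the test has no effect. In all cases $x_{k+1}=(u_{k+1},0)$, so $(x_k)$ does not converge. \qed

\end{document}
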